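\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\erf}{erf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Implicit GDA without Acceleration: Sharp Last-Iterate Guarantees for the Proximal Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal augmented Lagrangian method (\texttt{ALM}) is a standard solver for least-squares problems with linear equality constraints. Its averaged iterates reduce the primal-dual objective gap at the rate $O(1/k)$, and several accelerated schemes have been designed to obtain this rate for the last iterate. We ask how far the last iterate of the unmodified method falls behind, and we find that the answer is set by the number $m$ of constraints. With step size $s$, the gap after $k$ iterations is at most $(2m+1)\|z_0-z^*\|^2/(4sk)$, whatever the number of variables and the conditioning of the data. This is exactly $2m+1$ times the best known accelerated guarantee. We then determine the worst case for every sequence of step sizes: up to absolute constants for all $m$, exactly for $2m+1\ge k$, and with relative error tending to zero as $m\to\infty$. For constant steps and unit initial distance, it is asymptotic to $\erf\big(\pi(2m+1)/\sqrt k\big)/(8s\sqrt{\pi k})$, so the rate changes from $m/k$ to $1/\sqrt k$ when $m$ reaches the order of $\sqrt k$. Finally, we show that the quadratic objective is essential. On linear programs with $m\ge2$ equality constraints, the gap can be of order $k^{-(m+1)/(2m)}$.
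\end{abstract}

\section{Introduction}
\label{sec:intro}

Least-squares problems with equality constraints appear whenever a model must satisfy some conditions exactly, and the number of these conditions varies widely. A discretized Stokes flow has one constraint for each pressure unknown~\citep{bgl}. A regression with a normalization, or an assimilation problem with a few conserved quantities, may have millions of variables and only a handful of constraints.

We consider the feasible problem
\begin{equation}
\label{eq:problem}
\left\{\begin{aligned}
&\min_{x\in\R^n} f(x)=\frac12\|Ax-b\|^2,\\
&\mathrm{s.t.}\quad Ex=h,\qquad E\in\R^{m\times n},
\end{aligned}\right.
\end{equation}
with Lagrangian $L(x,y)=f(x)+\langle y,Ex-h\rangle$. Let $z=(x,y)$, and let $z^*=(x^*,y^*)$ be a saddle point. Since $E^\top y^*=-\nabla f(x^*)$, the primal-dual objective gap measures the error in the fitted values:
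\begin{equation}
\label{eq:gap}
\G(z):=L(x,y^*)-L(x^*,y)=\frac12\|A(x-x^*)\|^2 .
\end{equation}
For step sizes $s_k>0$, the proximal \texttt{ALM} of Rockafellar~\citep{rockafellar} is
\begin{equation}
\label{eq:palm}
\left\{\begin{aligned}
&x_k=\argmin_{x}\left\{f(x)+\frac{s_k}{2}\Big\|Ex-h+\frac{y_{k-1}}{s_k}\Big\|^2+\frac1{2s_k}\|x-x_{k-1}\|^2\right\},\\
&y_k=y_{k-1}+s_k(Ex_k-h).
\end{aligned}\right.
\end{equation}
It coincides with the proximal point method for $L$, also called implicit gradient descent-ascent (\texttt{GDA}). With a constant step $s$, it converges linearly on each instance of~\eqref{eq:problem}, but the ratio can be arbitrarily close to one. Our subject is the bounds that hold uniformly in the data.

The classical bounds of this kind are $O(1/k)$ for the gap of the averaged iterates and $O(1/\sqrt k)$ for the gap of the last iterate. The second follows from the residual estimate of Br\'ezis and Lions~\citep{bl}. Faster last-iterate rates have been obtained by changing the method, as in the work of Bo\c{t}, Csetnek and Nguyen~\citep{bcn}. Liu and Shi~\citep{liushi}, whose setting we adopt, add correction and momentum terms to~\eqref{eq:palm}. They obtain bounds of order $1/k^{r+1}$ with the steps $s_k=sk^r/(r+2)$. For a constant step, the best guarantee that we know of is
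\begin{equation}
\label{eq:appm}
\G(z_k)\le\frac{\|z_0-z^*\|^2}{4sk},
\end{equation}
which Berg Thomsen et al.~\citep[Theorem 3]{thomsen} prove for the accelerated proximal point method of Kim~\citep{kim}.

These results do not say how much of the improvement is due to the added terms. The standard slow examples do not decide this either. Gu and Yang~\citep{guyang} show that a planar rotation is a worst case for the residual, and Golowich et al.~\citep{golowich} prove last-iterate lower bounds for the gap maximized over a bounded set. Both use bilinear problems, on which $\G$ vanishes identically. We therefore ask:
\begin{center}
\emph{How large can the last-iterate gap of the unmodified method~\eqref{eq:palm} be on the problem~\eqref{eq:problem},\\ and which feature of the problem determines it?}
\end{center}

\subsection{An averaging viewpoint with variable step sizes}

Define
\begin{equation}
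\label{eq:matrices}
K=\begin{pmatrix}A^\top A&E^\top\\-E&0\end{pmatrix},\qquad
C=\begin{pmatrix}A&0\end{pmatrix},\qquad
J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix}.
\end{equation}
These matrices satisfy
\begin{equation}
\label{eq:structure}
K+K^\top=2C^\top C,\qquad K^\top=JKJ,\qquad CJ=C .
\end{equation}
The optimality conditions of~\eqref{eq:palm} read $z_k-z^*=(I+s_kK)^{-1}(z_{k-1}-z^*)$. Each resolvent is an average of the contractions $e^{-tK}$, namely $(I+sK)^{-1}=\int_0^\infty s^{-1}e^{-t/s}e^{-tK}dt$.

Let $\phi$ be the density of $\tau=\sum_{j=1}^k s_j\tau_j$, where the $\tau_j$ are independent exponential random variables with mean one. Then
\begin{equation}
\label{eq:average}
\G(z_k)=\frac12\left\|\int_0^\infty\phi(t)w(t)\,dt\right\|^2,\qquad w(t)=Ce^{-tK}(z_0-z^*).
\end{equation}
We call any function of the form $Ce^{-tK}z$ an \emph{output} of the problem. In~\eqref{eq:average}, the step sizes enter only through $\phi$, and the data only through the output. The mean and standard deviation of $\tau$ are
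\[
S=\sum_{j=1}^ks_j\qquad\text{and}\qquad\sigma=\Big(\sum_{j=1}^ks_j^2\Big)^{1/2}.
\]

\subsection{Lyapunov analysis: from the iterates to an adjoint trajectory}

The first relation in~\eqref{eq:structure} gives the usual Lyapunov identity and its consequence:
\begin{equation}
\label{eq:energy}
\frac{d}{dt}\frac12\|e^{-tK}z\|^2=-\|Ce^{-tK}z\|^2,\qquad
\int_0^\infty\|Ce^{-tK}z\|^2dt\le\frac12\|z\|^2 .
\end{equation}
This controls the gap only on average. Because $K$ is not normal, the gap may stay small for a long time and then rise sharply.

The norm of a trajectory, however, is monotone. We therefore transpose $Ce^{-tK}$ and follow a trajectory that starts in the range of $C^\top$. Applying~\eqref{eq:energy} once per coordinate bounds the integral of its squared norm by $(n+m)/2$. This step is a version of the dimension count in the Nikolskii-type inequalities of Borwein and Erd\'elyi~\citep{be}; see also~\citep{emm}.

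To remove $n$, we count only the $m$ multiplier coordinates and treat the others through the symmetry $K^\top=JKJ$. This symmetry is well known for saddle-point matrices~\citep{bs} and, as reciprocity, in systems theory~\citep{willems}. We use it to show that the primal part of the integral exceeds the dual part by at most $1/2$.

\subsection{Overview of contributions}

Let $W_m=W_m(s_1,\dots,s_k)$ be the supremum of $\G(z_k)/\|z_0-z^*\|^2$ for the method~\eqref{eq:palm}. The supremum is over all problems~\eqref{eq:problem} with at most $m$ constraints and any number of variables, and over all $z_0\ne z^*$.

\paragraph{An $O(m/k)$ last-iterate rate without acceleration}
For a constant step, we prove
\[
\G(z_k)\le(2m+1)\,\frac{\|z_0-z^*\|^2}{4sk}.
\]
To our knowledge, this is the first last-iterate bound for the gap of~\eqref{eq:palm} that is uniform in $A$, $E$ and $n$ and decays faster than $1/\sqrt k$.

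\paragraph{The worst case for every step-size sequence}
We show that $W_m$ equals $\min\{(m+1)/S,\,1/\sigma\}$ up to absolute constants. More precisely, as $m\to\infty$,
\[
W_m=\frac{1+o(1)}{8\pi}\int_{|\omega|\le\pi(2m+1)/S}\ \prod_{j=1}^k\frac1{1+s_j^2\omega^2}\,d\omega ,
\]
uniformly in $k$ and in the step sizes. For the steps used in~\citep{liushi}, $W_m$ has the order $\min\{m+1,\sqrt k\}/k^{r+1}$. When the number of constraints is bounded, the growing steps alone thus give the exponent $r+1$. When there are at least $\sqrt k$ constraints, they give only $r+1/2$, and the momentum accounts for the rest.

\paragraph{Slower rates for nonquadratic objectives}
For each $m\ge2$ and each $k$, we construct a linear program with $m$ equality constraints and $m+1$ variables on which
\[
\G(z_k)\ge\frac{\|z_0-z^*\|^2}{360\,m^2s\,k^{(m+1)/(2m)}}.
\]
Hence two constraints already rule out a uniform $O(1/k)$ rate for general convex objectives.

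\subsection{Preliminaries and organization}

Let $u$ be a unit vector, let $\lambda>0$, and put $v=(\lambda I+K)^{-1}C^\top u$. By~\eqref{eq:structure}, we have $\langle u,Cv\rangle=\lambda\|v\|^2+\|Cv\|^2\ge\langle u,Cv\rangle^2$. Therefore
\begin{equation}
\label{eq:g}
g(\lambda):=\big\langle u,C(\lambda I+K)^{-1}C^\top u\big\rangle\in[0,1].
\end{equation}

Outputs and densities are extended by zero to $t<0$, and $\|\cdot\|_p$ is the norm of $L^p(\R)$. We write $\hat w(\omega)=\int w(t)e^{-\ii\omega t}dt$ and $d\nu=d\omega/(2\pi)$, so that $\|w\|_2^2=\int\|\hat w\|^2d\nu$. In the proofs, the constants in $O(\cdot)$ are absolute. Since $\hat\phi(\omega)=\prod_j(1+\ii s_j\omega)^{-1}$, the function $\Phi=|\hat\phi|^2$ is even, decreases in $|\omega|$, and satisfies
\begin{equation}
\label{eq:Phi}
e^{-\sigma^2\omega^2}\le\Phi(\omega)\le\frac1{1+\sigma^2\omega^2},\qquad
\frac1{2\sqrt\pi\,\sigma}\le\|\phi\|_2^2\le\frac1{2\sigma}.
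\end{equation}
In particular, for every $\Lambda>0$,
\begin{equation}
\label{eq:tail}
\int_{|\omega|\ge\Lambda/\sigma}\Phi\,d\nu\le\frac1{\pi\Lambda\sigma}\le\frac2\Lambda\|\phi\|_2^2 .
\end{equation}

Throughout, we set
\[
d=2m+1,\qquad\Omega=\frac{\pi d}{S},\qquad\I=\int_{-\Omega}^{\Omega}\Phi\,d\nu .
\]
The interval $[-\Omega,\Omega]$ has $\nu$-measure $d/S$, and~\eqref{eq:Phi} gives
\begin{equation}
\label{eq:I-lower}
\I\ge\frac1{e\pi}\min\Big\{\Omega,\frac1\sigma\Big\}.
\end{equation}
Finally, let $\psi(\omega)=e^{\ii\omega S}\hat\phi(\omega)$. Then $\psi'/\psi=-\sum_js_j^2\omega/(1+\ii s_j\omega)$, so the Cauchy--Schwarz inequality gives $|\psi'|^2\le-\sigma^2\omega\Phi'/2$. Integrating by parts, we obtain
\begin{equation}
\label{eq:psi}
\int|\psi'|^2d\nu\le\frac{\sigma^2}{2}\|\phi\|_2^2\le\frac\sigma4 .
\end{equation}

Section~\ref{sec:upper} proves the $O(m/k)$ rate, first for the flow and then for the algorithm. Section~\ref{sec:order} constructs hard least-squares problems and finds the order of $W_m$. Section~\ref{sec:exact} finds its asymptotic value. Section~\ref{sec:lp} treats linear programs, and Section~\ref{sec:conclusion} lists what remains open. Each theorem is stated after the argument that proves it.

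\section{An $O(m/k)$ last-iterate rate without acceleration}
\label{sec:upper}

In this section, we bound the gap in terms of the number of constraints alone. We begin with the flow $\dot Z=-K(Z-z^*)$, $Z(0)=z_0$, and then carry the argument over to~\eqref{eq:palm}.

\subsection{Continuous-time dynamics}

By~\eqref{eq:structure}, we have $(Ce^{-tK})^\top=Je^{-tK}C^\top$, so $\|Ce^{-tK}\|=\|e^{-tK}C^\top\|$. Fix a unit vector $u$ and write
\[
v(t)=e^{-tK}C^\top u=(p(t),q(t))\in\R^n\times\R^m .
\]
Our Lyapunov function is
\begin{equation}
\label{eq:lyapunov}
\mathcal E(t)=\|v(t)\|^2=\underbrace{2\|q(t)\|^2}_{:=\;\mathcal E_1(t)}+\underbrace{\langle v(t),Jv(t)\rangle}_{:=\;\mathcal E_2(t)} ,
\end{equation}
which is nonincreasing by~\eqref{eq:energy}.

Let $e_1,\dots,e_m$ be the coordinate vectors of the multiplier block. Since $Je_i=-e_i$, we have
\[
\langle v(t),e_i\rangle=\big\langle u,CJe^{-tK}Je_i\big\rangle=-\big\langle u,Ce^{-tK}e_i\big\rangle .
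\]
Applying~\eqref{eq:energy} to each $e_i$ gives
\begin{equation}
\label{eq:E1}
\int_0^\infty\mathcal E_1(t)\,dt\le2\sum_{i=1}^m\int_0^\infty\|Ce^{-tK}e_i\|^2dt\le m .
\end{equation}
For the second term, the identity $e^{-tK^\top}J=Je^{-tK}$ gives $\mathcal E_2(t)=\langle u,Ce^{-2tK}C^\top u\rangle$. Hence, by~\eqref{eq:g},
\begin{equation}
\label{eq:E2}
\int_0^\infty e^{-2\lambda t}\mathcal E_2(t)\,dt=\frac{g(\lambda)}2\le\frac12\qquad(\lambda>0).
\end{equation}
Together, \eqref{eq:E1} and~\eqref{eq:E2} show that $\int_0^\infty e^{-2\lambda t}\mathcal E(t)\,dt\le d/2$. Letting $\lambda\downarrow0$ and using the monotonicity of $\mathcal E$, we get $t\,\mathcal E(t)\le d/2$. As $u$ was arbitrary,
\begin{equation}
\label{eq:semigroup}
\|Ce^{-tK}\|^2\le\frac{2m+1}{2t}.
\end{equation}

We will also need this estimate in terms of the output alone. Let $\mathcal N$ be the space of vectors whose output vanishes identically. It is invariant under $K$, and $K^\top=-K$ on it, so $\mathcal N^\perp$ is also invariant under $K$. A complex eigenvector $v$ with eigenvalue $\lambda$ satisfies $\operatorname{Re}\lambda\,\|v\|^2=\|Cv\|^2$, so it has zero output unless $\operatorname{Re}\lambda>0$. Thus $e^{-tK}\to0$ on $\mathcal N^\perp$. Every output $w$ is generated by some $z\in\mathcal N^\perp$, and for this vector the identity in~\eqref{eq:energy} gives $\|z\|^2=2\|w\|_2^2$. With~\eqref{eq:semigroup}, this proves the following theorem.

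\begin{theorem}
\label{thm:flow}
For every problem~\eqref{eq:problem} and every $t>0$, the flow satisfies
\[
\G(Z(t))\le\frac{(2m+1)\|z_0-z^*\|^2}{4t}.
\]
Moreover, every output $w$ satisfies
\begin{equation}
\label{eq:nikolskii}
\|w(t)\|^2\le\frac{2m+1}{t}\,\|w\|_2^2 .
\end{equation}
\end{theorem}

\subsection{The discrete algorithm with a constant step size}

Let $s_k=s$ and $R=(I+sK)^{-1}$, so that $R^\top=JRJ$. Expanding $z=Rz+sKRz$ gives $\|z\|^2\ge\|Rz\|^2+2s\|CRz\|^2$. Hence $R$ is a contraction, and
\begin{equation}
\label{eq:energy-discrete}
s\sum_{j=1}^\infty\|CR^jz\|^2\le\frac12\|z\|^2 .
\end{equation}
Put $v_j=R^jC^\top u$ and split $\mathcal E(j)=\|v_j\|^2=\mathcal E_1(j)+\mathcal E_2(j)$ as in~\eqref{eq:lyapunov}. As before,
\[
\langle v_j,e_i\rangle=-\langle u,CR^je_i\rangle,\qquad\mathcal E_2(j)=\langle u,CR^{2j}C^\top u\rangle .
\]
The first identity and~\eqref{eq:energy-discrete} give $s\sum_{j\ge1}\mathcal E_1(j)\le m$. For $0<\theta<1$, summing a geometric series gives
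\[
s\sum_{j=1}^\infty\theta^{2j}R^{2j}=\frac\theta2\left[\Big(\frac{1-\theta}sI+K\Big)^{-1}-\Big(\frac{1+\theta}sI+K\Big)^{-1}\right].
\]
Therefore, by~\eqref{eq:g},
\[
s\sum_{j=1}^\infty\theta^{2j}\mathcal E_2(j)=\frac\theta2\left[g\Big(\frac{1-\theta}s\Big)-g\Big(\frac{1+\theta}s\Big)\right]\le\frac12 .
\]
We add the two bounds and let $\theta\uparrow1$. Since $\mathcal E(j)$ is nonincreasing, $sk\,\mathcal E(k)\le d/2$. It follows that $\|CR^k\|^2=\|R^kC^\top\|^2\le d/(2sk)$, which is the claimed rate.

\begin{theorem}
\label{thm:discrete}
For every problem~\eqref{eq:problem}, every constant step $s>0$ and every $k\ge1$, the iterates of~\eqref{eq:palm} satisfy
\[
L(x_k,y^*)-L(x^*,y_k)\le\frac{(2m+1)\|z_0-z^*\|^2}{4sk}.
\]
\end{theorem}

\section{Worst-case rates with variable step sizes}
\label{sec:order}

In this section, we show that every decaying exponential polynomial of order at most $2m+1$ is an output of a problem with at most $m$ constraints. We then use this fact to find the order of $W_m$.

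\subsection{Least-squares problems with a prescribed output}

The following construction is a coordinate-free version of the classical tridiagonal form of a stable matrix, due to Schwarz~\citep{schwarz}. Let $P$ be a real polynomial of degree $D$, where $1\le D\le2m+1$, whose roots have negative real parts. Let $V$ be the space of real solutions of $P(d/dt)v=0$ on $[0,\infty)$, with the inner product $2\int_0^\infty vw\,dt$. On $V$, define
\[
Kv=-v',\qquad Cv=v(0).
\]
Then $Ce^{-tK}v=v(t)$. Integration by parts gives $K+K^*=2C^*C$, so $Q=K-C^*C$ is skew-adjoint.

Let $c=C^*1$. If $v$ is orthogonal to $Q^jc$ for all $j\ge0$, then $CQ^jv=0$ for all $j$. By induction, $K^jv=Q^jv$, so all derivatives of $v$ vanish at zero and $v=0$. Hence $c,Qc,\dots,Q^{D-1}c$ is a basis of $V$.

Let $X$ and $Y$ be the spans of the basis vectors with even and odd exponents, respectively. Since $Q$ is skew-adjoint, $\langle Q^ic,Q^jc\rangle=0$ whenever $i+j$ is odd. Therefore $Y=X^\perp$, $QX\subset Y$, $QY\subset X$, and $C$ vanishes on $Y$. In orthonormal bases of $X$ and $Y$, the operators $K$ and $C$ thus have the form~\eqref{eq:matrices}, where $A$ has one row and $E$ has $\lfloor D/2\rfloor\le m$ rows.

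Take $b=0$ and $h=0$. Since $K$ is invertible, $z^*=0$ is the only saddle point. The initial point $z_0=w\in V$ has output $w$ and squared norm $2\|w\|_2^2$. Substituting into~\eqref{eq:average}, we obtain the following lemma.

\begin{lemma}
\label{lem:realization}
Let $w\ne0$ be a real solution of $P(d/dt)w=0$ on $[0,\infty)$, with $P$ as above. Then
\[
W_m\ge\frac{\big(\int\phi w\,dt\big)^2}{4\|w\|_2^2},
\]
and the right-hand side is attained on a problem with at most $m+1$ variables.
\end{lemma}

\subsection{Matching upper and lower bounds}

By~\eqref{eq:average} and~\eqref{eq:energy},
\begin{equation}
\label{eq:sup}
4W_m\le\sup\Big\{\Big\|\int\phi w\,dt\Big\|^2:\ \|w\|_2=1\Big\}\le\|\phi\|_2^2\le\frac1{2\sigma},
\end{equation}
where $w$ ranges over the outputs of problems with at most $m$ constraints. The density $\phi$ solves $\prod_j(1+s_j\,d/dt)\phi=0$ on $(0,\infty)$. If $k\le2m+1$, we may therefore take $w=\phi$ in Lemma~\ref{lem:realization}, and $4W_m=\|\phi\|_2^2$.

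For a second upper bound, the convexity of $t^{-1/2}$ gives
\[
\mathbb E\,\tau^{-1/2}\le\sum_j\frac{s_j}S\,\mathbb E\,(S\tau_j)^{-1/2}=\sqrt{\pi/S}.
\]
Inserting~\eqref{eq:nikolskii} into~\eqref{eq:sup}, we get $4W_m\le d\,(\mathbb E\,\tau^{-1/2})^2\le\pi d/S$.

For the lower bound, let $\ell=\min\{m+1,\lfloor S/\sigma\rfloor\}\ge1$, and take the damped Fej\'er kernel
\[
w(t)=e^{-t/S}\,\mathcal F\Big(\frac{t-S}S\Big),\qquad
\mathcal F(\theta)=\left(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\right)^2 .
\]
Here $\mathcal F$ is a trigonometric polynomial of degree $\ell-1\le m$, so Lemma~\ref{lem:realization} applies. It takes values in $[0,1]$ and has integral $2\pi/\ell$ over a period. Summing over periods gives
\[
\|w\|_2^2\le\frac{2\pi S}{\ell(1-e^{-4\pi})}\le\frac{7S}\ell .
\]
By Chebyshev's inequality, $|\tau-S|\le2\sigma\le2S/\ell$ with probability at least $3/4$. On this event, $w(\tau)\ge e^{-3}\sin^21$. Since $w\ge0$, the integral $\int\phi w\,dt$ is at least $\frac34e^{-3}\sin^21$. Hence $W_m$ is at least an absolute constant times $\ell/S$, and we have proved the following theorem.

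\begin{theorem}
\label{thm:order}
There is an absolute constant $c_0>0$ such that, for all $m\ge0$, $k\ge1$ and $s_1,\dots,s_k>0$,
\[
c_0\min\Big\{\frac{m+1}S,\frac1\sigma\Big\}\le W_m\le\min\Big\{\frac{\pi(2m+1)}{4S},\frac1{8\sigma}\Big\}.
\]
Moreover, if $2m+1\ge k$, then
\[
W_m=\frac1{8\pi}\int_{\R}\prod_{j=1}^k\frac1{1+s_j^2\omega^2}\,d\omega .
\]
For a constant step, this value is $\frac1{8s}\binom{2k-2}{k-1}4^{1-k}$.
\end{theorem}

\begin{remark}
Let $s_{\max}=\max_js_j$. Since $s_{\max}\le\sigma\le\sqrt{s_{\max}S}$, a step-size schedule gives a bound $O(1/S)$ uniformly in $m$ if and only if $s_{\max}/S$ stays bounded away from zero. No schedule of polynomial growth has this property for all $k$, unless $S$ itself grows through occasional steps comparable to the sum of all earlier ones. In particular, $s_j=sj^r/(r+2)$ does not have it.
\end{remark}

\section{An asymptotically exact formula for the worst case}
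\label{sec:exact}

In this section, we prove that $4W_m/\I\to1$ as $m\to\infty$, uniformly in the step sizes. Informally, each constraint allows an output to reproduce $\hat\phi$ on one more pair of frequency intervals of length $2\pi/S$. We assume $m\ge256$ throughout.

\subsection{The upper bound}

Let $w(t)=Ce^{-tK}z$ be an output with $\|w\|_2=1$. We first derive a weighted form of~\eqref{eq:nikolskii}. Let $\chi\in L^1$ be real and supported in $[T,\infty)$, where $T>0$. The vector $\int\chi(t)e^{-(t-T)K}z\,dt$ has the output
\[
t'\longmapsto\int\chi(t)\,w(t+t'-T)\,dt\qquad(t'\ge0).
\]
We apply~\eqref{eq:nikolskii} to this output at $t'=T$, extend the integral in its norm to all $t'\in\R$, and use Plancherel's identity. This gives
\begin{equation}
\label{eq:weighted}
\Big\|\int\chi w\,dt\Big\|^2\le\frac dT\int|\hat\chi|^2\|\hat w\|^2d\nu .
\end{equation}

Set $\epsilon=d^{-1/5}\le1/2$. If $\Omega\sigma\ge1/\epsilon$, then~\eqref{eq:sup} and~\eqref{eq:tail} already give $4W_m\le(1+O(\epsilon))\I$. We may thus assume $\Omega\sigma<1/\epsilon$. With~\eqref{eq:I-lower}, this implies
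\begin{equation}
\label{eq:regime}
\frac\sigma S\le\frac1{\epsilon d},\qquad\frac dS=O\Big(\frac\I\epsilon\Big).
\end{equation}

\paragraph{Splitting the density}
Define a weight $a$ and a real function $\kappa$ by
\[
\lambda=\Phi(\Omega),\qquad a=\min\{1,\lambda/\Phi\},\qquad\hat\kappa=a\hat\phi .
\]
The continuous function $a\psi$ equals $\lambda/\overline\psi$ on $[-\Omega,\Omega]$ and $\psi$ elsewhere. Hence $|(a\psi)'|\le|\psi'|$ almost everywhere, and~\eqref{eq:psi} gives $\int(t-S)^2\kappa(t)^2dt\le\sigma/4$. In particular, $\kappa\in L^1\cap L^2$.

Let $T=(1-\epsilon)S$, and let $\kappa_-$ and $\kappa_+$ be the restrictions of $\kappa$ to $t<T$ and $t\ge T$. The moment bound yields
\[
\|\kappa_-\|_1^2\le\frac\sigma{4\epsilon S},\qquad\|\kappa_-\|_2^2\le\frac\sigma{4\epsilon^2S^2}.
\]
By~\eqref{eq:regime} and $d=\epsilon^{-5}$, it follows that
\begin{equation}
\label{eq:errors}
\Delta:=\sqrt{d/T}\,\|\kappa_-\|_1+\|\kappa_-\|_2=O\big(\epsilon\sqrt\I\big).
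\end{equation}

\paragraph{Estimating the two parts}
Let $\alpha^2=\int a\|\hat w\|^2d\nu$, with $\alpha\in[0,1]$. We have $|\hat\kappa|^2=a^2\Phi\le\lambda a$ and $|\hat\kappa_+|\le|\hat\kappa|+\|\kappa_-\|_1$. Applying~\eqref{eq:weighted} to $\kappa_+$ and the Cauchy--Schwarz inequality to $\kappa_-$, we get
\[
\Big\|\int\kappa w\,dt\Big\|\le\alpha\sqrt{\lambda d/T}+\Delta .
\]
For the remaining part, $(1-a)\Phi=(\Phi-\lambda)_+$, so
\[
\Big\|\int(\phi-\kappa)w\,dt\Big\|\le\int(1-a)|\hat\phi|\,\|\hat w\|\,d\nu\le\sqrt{1-\alpha^2}\,\Big(\int(\Phi-\lambda)_+d\nu\Big)^{1/2}.
\]
The last integral equals $\I-\lambda d/S$. Adding the two estimates and maximizing over $\alpha$ gives
\[
\Big\|\int\phi w\,dt\Big\|\le\Big(\frac{\lambda d}T+\I-\frac{\lambda d}S\Big)^{1/2}+\Delta\le\sqrt{\frac\I{1-\epsilon}}+\Delta .
\]
By~\eqref{eq:sup} and~\eqref{eq:errors}, we conclude that
\begin{equation}
\label{eq:upper}
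4W_m\le\big(1+O(m^{-1/5})\big)\,\I .
\end{equation}

\subsection{The lower bound}

We apply Lemma~\ref{lem:realization} to a damped periodic train of pulses. The first pulse arrives near time $S$, and the damping suppresses the later ones. Set
\[
\delta=m^{-1/8}\le\frac12,\qquad M=\frac{\log m}{16},\qquad T=\max\Big\{\frac S{1-\delta},\,\sigma\sqrt m\Big\},\qquad\mu=\frac MT,\qquad\omega_j=\frac{2\pi j}T .
\]
A tilde will mark the quantities that belong to the step sizes $\tilde s_j=s_j/(1+\mu s_j)$. Comparing Laplace transforms, we find
\begin{equation}
\label{eq:tilt}
e^{-\mu(t-S)}\phi(t)=\gamma\tilde\phi(t),\qquad\gamma=\prod_j\frac{e^{\mu s_j}}{1+\mu s_j}\ge1 .
\end{equation}
Also, $\tilde\Phi\ge\Phi$, $\tilde\sigma\le\sigma$ and $0\le S-\tilde S\le\mu\sigma^2$.

Let $c_j=\tilde\psi(\omega_j)$ for $|j|\le m$ and $c_j=0$ otherwise. Define the real functions
\[
p(t)=\frac1T\sum_jc_je^{\ii\omega_j(t-\tilde S)},\qquad w(t)=e^{-\mu(t-S)}p(t)\quad(t\ge0).
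\]
The exponents of $w$ are $-\mu+\ii\omega_j$ with $|j|\le m$, so Lemma~\ref{lem:realization} applies. Put $N=\sum_{|j|\le m}\tilde\Phi(\omega_j)$. Parseval's identity and~\eqref{eq:tilt} give
\begin{equation}
\label{eq:numerator}
\int_0^Tp^2dt=\frac NT,\qquad\int\phi w\,dt=\gamma\int\tilde\phi\,p\,dt=\frac{\gamma N}T\ge\frac NT .
\end{equation}
Since $T\ge\sigma\sqrt m$, \eqref{eq:Phi} gives $N\ge\sum_{|j|\le m}e^{-4\pi^2j^2/m}$. Hence $1/N=O(m^{-1/2})$.

\paragraph{The norm of the output}
By Parseval's identity, the bound $|c_j|\le1$, and~\eqref{eq:psi},
\[
\int_0^T\big|1-e^{\ii\omega_1(t-\tilde S)}\big|^2p^2dt=\frac1T\sum_j|c_j-c_{j-1}|^2\le\frac1T\Big(2+\frac{2\pi}T\int|\tilde\psi'|^2d\omega\Big)\le\frac{2+\pi^2\sigma/T}T\le\frac{12}T .
\]
If $0\le t\le\tilde S-\delta T$, then $(\tilde S-t)/T\in[\delta,1-\delta]$, so $|1-e^{\ii\omega_1(t-\tilde S)}|\ge4\delta$. The integral of $p^2$ over this set is therefore at most $1/(\delta^2T)$. The weight $e^{-2\mu(t-\tilde S)}$ is at most $e^{2M}$ on this set, and at most $e^{2M\delta}$ on the rest of $[0,T]$. Summing over periods and using $\mu(S-\tilde S)\le M^2/m$, we obtain
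\begin{equation}
\label{eq:denominator}
\|w\|_2^2\le\frac{e^{2M^2/m}}{1-e^{-2M}}\Big(e^{2M\delta}+\frac{e^{2M}}{\delta^2N}\Big)\frac NT=\big(1+O(m^{-1/8}\log m)\big)\frac NT .
\end{equation}

\paragraph{Comparison with the integral}
Since $\Phi$ decreases in $|\omega|$ and $\Phi(0)=1$,
\[
\frac{N+1}T\ge\frac2T\sum_{j=0}^m\Phi(\omega_j)\ge\int_{|\omega|\le\pi d/T}\Phi\,d\nu .
\]
If $T=S/(1-\delta)$, then $\pi d/T=(1-\delta)\Omega$, and the last integral is at least $(1-\delta)\I$ by monotonicity. If $T=\sigma\sqrt m$, then~\eqref{eq:tail} shows that it is at least $(1-m^{-1/2})\|\phi\|_2^2\ge(1-\delta)\I$. In both cases, $N/T\ge(1-O(\delta))\I$.

Lemma~\ref{lem:realization}, \eqref{eq:numerator} and~\eqref{eq:denominator} now give
\begin{equation}
\label{eq:lower}
4W_m\ge\big(1-O(m^{-1/8}\log m)\big)\,\I .
\end{equation}
Finally, suppose that $s_{\max}/\sigma\to0$. Then $\Phi(\omega/\sigma)\to e^{-\omega^2}$ locally uniformly, under the majorant $1/(1+\omega^2)$. Hence $\I=(1+o(1))\erf(\Omega\sigma)/(2\sqrt\pi\,\sigma)$, uniformly in $\Omega>0$. Combining this with~\eqref{eq:upper} and~\eqref{eq:lower}, we arrive at the following theorem.

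\begin{theorem}
\label{thm:exact}
As $m\to\infty$, uniformly in $k\ge1$ and $s_1,\dots,s_k>0$,
\[
W_m=\frac{1+O(m^{-1/8}\log m)}{8\pi}\int_{|\omega|\le\pi(2m+1)/S}\ \prod_{j=1}^k\frac1{1+s_j^2\omega^2}\,d\omega .
\]
If, in addition, $s_{\max}/\sigma\to0$, then
\[
W_m=\frac{1+o(1)}{8\sqrt\pi\,\sigma}\,\erf\Big(\frac{\pi(2m+1)\sigma}S\Big).
\]
\end{theorem}

\begin{remark}
For a constant step, $S=sk$ and $\sigma=s\sqrt k$. If $m\to\infty$ and $m/\sqrt k\to0$, then $W_m\sim(2m+1)/(4sk)$, so the constant in Theorem~\ref{thm:discrete} is asymptotically sharp. For the steps $s_j=sj^r/(r+2)$ of~\citep{liushi}, with $r\ge0$ fixed and $m,k\to\infty$,
\[
W_m\sim\frac{(r+2)\sqrt{2r+1}}{8\sqrt\pi\,s\,k^{r+1/2}}\,\erf\left(\frac{\pi(r+1)(2m+1)}{\sqrt{(2r+1)k}}\right).
\]
\end{remark}

\section{Slower last-iterate rates for linear programs}
\label{sec:lp}

In this section, $f$ is a closed convex function, and $\G(z)=L(x,y^*)-L(x^*,y)$ as before. We construct a problem in which $m-1$ multipliers oscillate at widely separated frequencies while the last one drifts. A variable with positive cost leaves zero only when all the multipliers line up, which first happens just before iteration $k$.

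Dividing $f$ and $E$ by $s$ turns an example with unit step into one with step $s$, so we take $s=1$. Fix $m\ge2$ and $k\ge1$, and set
\[
\rho=k^{-1/(2m)},\quad\ell=\rho\sqrt k\ge1,\quad\delta=\frac{\rho^2}3,\quad\epsilon=\frac\delta{4m\ell},\quad\eta=\frac{2m}k,\quad\beta=m-1-\delta .
\]
For $1\le i<m$, let $\theta_i=\rho^{i-1}/\sqrt k$ and $\omega_i=\tan\theta_i$. In the variables $x=(\xi_1,\dots,\xi_{m-1},p,q)$, consider
\begin{equation}
\label{eq:lp}
\left\{\begin{aligned}
&\min\ \beta q\quad\text{over}\quad|p|\le\eta,\ \ 0\le q\le\epsilon,\\
&\mathrm{s.t.}\quad\omega_i\xi_i-q=0\ \ (1\le i<m),\qquad q-p=0 .
\end{aligned}\right.
\end{equation}
The bounds on $p$ and $q$ are included in $f$. The only primal solution is $x^*=0$. Stationarity in $\xi$ and $p$ then forces $y^*=0$, which is indeed a multiplier. Thus the saddle point is unique, and $\G(z)=\beta q$ within the bounds.

We write iteration numbers as superscripts. Let $\zeta_i=y_i+\ii\xi_i$ and $H(y)=\sum_{i<m}y_i-y_m-\beta$, and let $\Pi$ denote projection. Each step of~\eqref{eq:palm} is the unique solution of
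\begin{equation}
\label{eq:lp-step}
\left\{\begin{aligned}
&(1+\ii\omega_i)\zeta_i^j=\zeta_i^{j-1}-q^j,&\qquad&y_m^j=y_m^{j-1}+q^j-p^j,\\
&p^j=\Pi_{[-\eta,\eta]}\big(p^{j-1}+y_m^j\big),&&q^j=\Pi_{[0,\epsilon]}\big(q^{j-1}+H(y^j)\big).
\end{aligned}\right.
\end{equation}
We start from $\zeta_i^0=(1+\ii\omega_i)^k$, $y_m^0=k\eta$, $p^0=\eta$ and $q^0=0$. Since $-\log\cos\theta\le\theta^2$ on $[0,1]$,
\begin{equation}
\label{eq:amplitude}
1\le|1+\ii\omega_i|^l\le e^{l/k}\le1+\frac{2l}k\qquad(0\le l\le k).
\end{equation}
In particular, $\|z_0\|^2\le e^2(m-1)+8m^2\le10m^2$.

For $j\le k$, we have $y_m^j\ge(k-j)\eta\ge0$, and hence $p^j=\eta$. If $q$ stayed at zero, the multipliers at iteration $j=k-l$ would be
\[
\bar y_i^j=|1+\ii\omega_i|^l\cos(l\theta_i)\quad(i<m),\qquad\bar y_m^j=l\eta .
\]
By~\eqref{eq:lp-step}, each actual multiplier differs from this value by at most $q^1+\dots+q^j$. Moreover, $H(\bar y^k)=\delta$, and~\eqref{eq:amplitude} gives
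\begin{equation}
\label{eq:height}
H(\bar y^{k-l})\le\delta-\sum_{i<m}\big(1-\cos(l\theta_i)\big)-\frac{2l}k .
\end{equation}

We claim that $H(\bar y^{k-l})>0$ implies $l<\ell$. Indeed, \eqref{eq:height} then gives $l<\rho^2k$ and $1-\cos(l\theta_i)<\rho^2/3$ for every $i<m$. The first inequality shows that $l\theta_{m-1}<\rho^m\sqrt k=1$. Since $1-\cos t\ge t^2/3$ on $[0,1]$, the second shows that $l\theta_i<1$ implies $l\theta_i<\rho$. For $i>1$, this in turn means $l\theta_{i-1}<1$. Descending from $i=m-1$, we reach $l\theta_1<\rho$, which is the claim.

By the uniqueness of each step, $q^j=0$ as long as $k-j\ge\ell$. At most $\lceil\ell\rceil\le2\ell$ of the numbers $q^1,\dots,q^k$ are therefore nonzero, and
\[
H(y^k)\ge\delta-2m\ell\epsilon=\frac\delta2\ge\epsilon .
\]
Thus $q^k=\epsilon$ by~\eqref{eq:lp-step}. Since $\beta\ge m/3$, we obtain $\G(z_k)=\beta\epsilon\ge\rho/(36\sqrt k)$. Comparing with $\|z_0\|^2\le10m^2$ proves the following theorem.

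\begin{theorem}
\label{thm:lp}
For all $m\ge2$, $k\ge1$ and $s>0$, there is a linear program with $m+1$ variables, $m$ equality constraints, simple bounds and a unique saddle point, together with an initial point $z_0\ne z^*$, for which~\eqref{eq:palm} with constant step $s$ satisfies
\[
L(x_k,y^*)-L(x^*,y_k)\ge\frac{\|z_0-z^*\|^2}{360\,m^2s\,k^{(m+1)/(2m)}} .
\]
\end{theorem}

\begin{remark}
Two constraints give the order $k^{-3/4}$. With $m=\lceil\log k\rceil$, the lower bound is within a factor $O(\log^2k)$ of the general $O(1/\sqrt k)$ upper bound. By Theorem~\ref{thm:discrete}, a least-squares problem with the same number of constraints has a gap of order at most $(\log k)/k$.
\end{remark}

\section{Conclusion and further directions}
\label{sec:conclusion}

We have determined the worst last-iterate gap of the unmodified proximal \texttt{ALM} on equality-constrained least squares, for arbitrary step sizes. With a constant step, it exceeds the accelerated guarantee~\eqref{eq:appm} by a factor of at most $2m+1$. This factor is asymptotically attained for $1\ll m\ll\sqrt k$, and the loss levels off at $\sqrt k/(2\sqrt\pi)$ for $m\gg\sqrt k$. For this measure, the worst-case benefit of acceleration therefore comes from having many constraints, as in discretized flow problems, or from a nonquadratic objective.

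Several questions remain. For fixed $m$ and large $k$, we know $W_m$ only up to a constant factor. For general convex objectives, we have proved only a lower bound. We do not know whether the exponent $(m+1)/(2m)$ is sharp, or whether a single constraint always permits an $O(1/k)$ rate. Finally, our upper bounds use the symmetry $K^\top=JKJ$ in the Euclidean metric. Splitting methods such as \texttt{ADMM} and \texttt{PDHG} work in other metrics, and it would be interesting to know whether the number of constraints controls their last iterates as well.

\end{document}
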